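\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Human Computable Passwords:\\ A Time--Memory Lower Bound That Is Tight under Sparse LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much mental work does it take to log in safely when an eavesdropper sees everything that is displayed and typed? We consider a user who has memorized $n$ secret digits, which never change. The \emph{load} of a login is the expected number of digits in her working memory, summed over the moments at which she recalls a secret digit. We prove that, for every $s>1$, keeping the probability of impersonation below $10^{-\kappa}$ for $n^s$ logins requires load $(\lceil 2s\rceil-o(1))\kappa$ as $n,\kappa\to\infty$. The bound needs no hardness assumption. It covers interactive and randomized protocols, with arbitrary challenges and arbitrary cryptography on the computers' side. It assumes that the eavesdropper can tell when recalls occur, and that the user follows efficient public rules with polynomially many memory states and $n^{o(1)}$ recalls per login. Conversely, assume that $k$-sparse LPN with any constant noise rate is hard up to $n^{k/2-\epsilon}$ samples. We then construct a deterministic one-time password scheme with load $(1+\epsilon)(\lfloor 2s\rfloor+1)\kappa$. Under this assumption the optimal asymptotic load per digit of security is therefore exactly $\lceil 2s\rceil$ whenever $2s$ is not an integer.
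\end{abstract}

\section{Introduction}

An ordinary password is lost the first time that an attacker sees it. A user who does not trust her computer can instead keep a secret in her head and use it to answer challenges. Many such protocols have been proposed, and most were either broken or too laborious to use \cite{HB01,CH08,YHLD12,ASL14}. This record leaves open whether the labor is necessary.

Blocki, Blum, Datta and Vempala \cite{BBDV} made the question quantitative. Their user memorizes a mapping $\sigma:[n]\to\Z_{10}$. A semi-trusted computer, which works correctly but keeps no secrets, displays challenges. She answers each one by recalling a few values of $\sigma$ and combining them in a very small working memory. Their schemes aim to survive $n^s$ observed logins, far more than the $O(n)$ that an unbounded attacker needs. To reach an exponent $s$ just above an integer $a$, they spend at least $3a+1$ recalls on every digit of the password.

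There are many ways in which one might try to do better. The user could carry a hidden value from one digit to the next, so that each digit depends on all earlier recalls. The server could choose challenges with knowledge of $\sigma$. The computer could hold encrypted intermediate values, or run an obfuscated program. Known generic attacks exploit outputs that depend on only $k$ secret digits, and need about $n^{k/2}$ examples \cite{MST03,FPV15,AOW15}. Against a user who carries hidden state they call for only about $2s$ recalls in the \emph{entire login}. They do not exclude a protocol that, after a warm-up, spends two recalls per digit and survives any polynomial number of logins.

We show that none of these ideas lowers the cost below $2s$ \emph{per digit of security}, and that this constant is the right one under a sparse LPN assumption. We measure effort by the \emph{load} $M$, the expected size of the user's working memory summed over her recalls. A user who makes $T$ recalls while holding $S$ digits has load $TS$. Arithmetic, reading, typing and coin tossing are free. We work in any fixed base $d\ge2$, and $\kappa$ digits of security means that impersonation succeeds with probability at most $d^{-\kappa}$.

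\begin{theorem}\label{thm:main}
Fix $s>1$, and consider admissible families of protocols with visible timing (Section~\ref{sec:defs}) that keep $\kappa=\kappa(n)\to\infty$ digits of security for $\lfloor n^s\rfloor$ logins.
\begin{enumerate}
\item[(a)] Every such family has load $M\ge(\lceil 2s\rceil-o(1))\,\kappa$.
\item[(b)] If sparse LPN (Conjecture~\ref{conj:lpn}) holds, then for every $\epsilon>0$ there is such a family with a deterministic user, $\kappa=\omega(\log n)$ and $M\le(1+\epsilon)(\lfloor 2s\rfloor+1)\,\kappa$.
\end{enumerate}
\end{theorem}

For example, for $a<s<a+\frac12$ the optimal price of a digit of security is $2a+1$ under the conjecture. The result is asymptotic, and we do not propose the scheme in (b) for practical use.

\paragraph{Contributions.}
Our main contribution is a single efficient attack on all protocols in the model (Section~\ref{sec:lower}). For each integer $r\ge2$ it watches roughly $n^{r/2}$ logins and then impersonates the user with probability roughly $d^{-M/(r+1)}$. It never recovers $\sigma$, and it never learns what the user had in mind during any login. It guesses her working memory at every $(r+1)$st recall, and it learns to imitate what she does between these moments. One consequence is the time--space tradeoff $TS\ge(2s-o(1))\kappa$. If the timing of recalls is hidden, we still obtain $T(S+1)=\Omega(s\kappa)$ for protocols in which the user types $O(\kappa)$ digits and $S=o(\kappa)$.

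Our second contribution is the matching scheme (Section~\ref{sec:scheme}). Noisy sums of secret digits are the natural candidate, but people are poor sources of random noise, as Blocki et al.\ point out. Our user produces the noise deterministically, with the help of a stack that is almost always empty. This costs only a factor $1+\epsilon$ in recalls and in average memory.

\section{Definitions}\label{sec:defs}

\subsection{Notation}
The secret is $\sigma\in\Z_d^n$. We write $X_k$ for the set of ordered $k$-tuples of distinct elements of $[n]$, and $\sigma(C)\in\Z_d^k$ for the values of $\sigma$ on $C\in X_k$. For vectors and matrices, $\ip{\cdot}{\cdot}$ is the entrywise inner product. Algorithms may toss coins of any rational bias.

\subsection{Requirements for a Human Computable Protocol}
A setup procedure samples $\sigma$, a public string, and a private state for the \emph{environment}, with any joint distribution. The environment comprises the servers and the user's computer. It is an arbitrary randomized process that may know $\sigma$ and keep state between logins. It does not see the user's working memory or her coins. The \emph{transcript} consists of the public string and everything displayed or typed so far.

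The user's working memory is a state $w$ in a finite set $\W$. It equals a fixed $w_0$ at the start of each login. In each step the environment displays a \emph{screen}, which is an arbitrary string. The screen either ends the login by accepting or rejecting, or calls for one of two actions.
\begin{itemize}
\item \textbf{Recall.} Using the transcript and $w$, the user chooses $i\in[n]$ and reads $\sigma(i)$. Using the transcript, $w$, $i$ and $\sigma(i)$, she chooses a new state. None of this is visible.
\item \textbf{Keystroke.} Using the transcript and $w$, she types a digit and chooses a new state.
\end{itemize}
All choices may be randomized, and the rules for making them are public. Between steps she keeps nothing private except $w$ and $\sigma$. A login has at most $T$ recalls. The protocol has \emph{completeness} $c>0$ if each honest login is accepted with probability at least $c$.

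In this model the transcript shows when recalls occur, although it does not show which digits are recalled. We call this \emph{visible timing}. It holds for every scheme with a fixed schedule, including those of \cite{BBDV}. Section~\ref{sec:hidden} treats hidden timing.

\begin{definition}
A protocol specifies a public probability distribution $\omega$ on $\W$, and the \emph{size} of a state $w$ is $\log_d(1/\omega(w))$. The protocol has \emph{load} $M$ if, in every login, the expected sum of the sizes of the states immediately after the recalls is at most $M$.
\end{definition}

Taking $\omega$ uniform on $\Z_d^S$ gives every state size $S$. In general, any prefix-free way of writing states as digit strings yields an $\omega$ under which a state's size is at most its length. The schemes of \cite{BBDV} hold one running digit, so their load is their number of recalls.

A family of protocols indexed by $n$ is \emph{admissible} if $c\to1$, $T=n^{o(1)}$, both $|\W|$ and the transcript length are polynomial in $n$, and the probability tables of $\omega$ and of the user's rules can be computed from the transcript in polynomial time.

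\subsection{Security against Eavesdroppers}
\begin{definition}
An adversary watches the first $t-1$ honest logins, for some $t\le m$ of its choice, and then takes the user's place in login $t$. A family has \emph{$\kappa$ digits of security for $m$ logins} if every polynomial time adversary is accepted with probability at most $d^{-\kappa}$ for all large $n$.
\end{definition}

The adversary cannot choose challenges or tamper with honest logins. A lower bound for this notion also applies to stronger ones.

\subsection{The Hardness Assumption}
Only our construction uses an assumption. Let $\Gamma=\Z_d^S$ for a constant $S$. Let $N_\eta$ be the distribution on $\Gamma$ that is uniform with probability $\eta$ and is $0$ otherwise.

\begin{definition}
A surjective linear map $A:\Z_d^k\to\Gamma$ is \emph{$s$-hard} if for every constant $\eta>0$ there are lists $C_1,\dots,C_{\lfloor n^s\rfloor}\in X_k$, one list for each $n$, with the following property. For uniform $\sigma$ and independent $e_t\sim N_\eta$, polynomial size circuits have negligible advantage in distinguishing $(A\sigma(C_t)+e_t)_t$ from uniform.
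\end{definition}

\begin{conjecture}[Sparse LPN]\label{conj:lpn}
For all $k\ge3$ and $1<s<k/2$, the map $(x_1,\dots,x_k)\mapsto x_1+\dots+x_k \bmod d$ is $s$-hard.
\end{conjecture}

For $d=2$ this is the noisy $k$-XOR assumption, which goes back to Alekhnovich \cite{Ale03}, taken up to its conjectured threshold. A random list is believed to work with probability $1-o(1)$. The evidence includes statistical query lower bounds for $d=2$ \cite{FPV15} and for general $d$ \cite{BBDV}, and sum-of-squares lower bounds \cite{KMOW17}. Expansion of the list does not by itself suffice \cite{HS26}. Our scheme takes a hard list as its public string.

\section{An Asymptotically Optimal Password Scheme}\label{sec:scheme}

\begin{theorem}\label{thm:scheme}
Let $A:\Z_d^k\to\Z_d^S$ be $s'$-hard, let $1<s<s'$, and let $\epsilon>0$. There is an admissible family with a deterministic user and completeness $1$ that has $\kappa=\omega(\log n)$ digits of security for $\lfloor n^s\rfloor$ logins and, for large $n$, satisfies
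\[ T\le(1+\epsilon)k\kappa/S,\qquad M\le(1+\epsilon)k\kappa . \]
\end{theorem}

Theorem~\ref{thm:main}(b) follows by taking $A$ to be the sum of $k=\lfloor2s\rfloor+1$ digits, with $S=1$ and $s<s'<k/2$.

Let $m=\lfloor n^s\rfloor$ and $D=|\Gamma|$. Fix a large integer $g\ge2$, and put $p=D^{-g}$ and $B=gD^g$. A login consists of $J=\lceil72\ln(12m)\rceil$ warm-up blocks followed by $J'$ output blocks. We choose $J'=O(\log^2n)$ later. Each block has $B$ rows, so there are $R=B(J+J')$ rows. The secret contains a separate table $\sigma_\rho$ of $n_0=\lfloor n/\ln^3n\rfloor$ digits for each row $\rho$.

\paragraph{Authentication Process.}
The challenge for login $t$ is the tuple $C_t$ from a hard list for secrets of length $n_0$. Between blocks the user remembers a \emph{mode}, which consists of a stack of elements of $\Gamma$ and a vector $e\in\Gamma^B$. She starts with an empty stack and $e=0$. She processes a block as follows.
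\begin{enumerate}
\item For $b=1,\dots,B$ she computes $y_b=e_b+A\sigma_\rho(C_t)$, where $\rho$ is the current row. In an output block she types $y_{g+2},\dots,y_B$ as she obtains them.
\item She updates her mode by exactly one of three moves.
\begin{itemize}
\item \emph{Push.} If $y_1=\dots=y_g=0$, she pushes $y_{g+1}$, and the next $e$ is $0$.
\item \emph{Pop.} Otherwise, if the stack has at least $B$ entries, she pops $B$ of them to form the next $e$.
\item \emph{Reset.} Otherwise she empties the stack, and the next $e$ is $0$.
\end{itemize}
\end{enumerate}
The password has $\lambda=S(B-g-1)J'$ digits. The server compares it with a stored copy.

\subsection{Usability}
Each row takes $k$ recalls and one running sum. Pushes are rare, so most of the time the user has nothing else to remember.

\begin{claim}\label{clm:load}
There is a choice of $\omega$ under which every state has size at least $S$ and, for uniformly random tables, the expected size averaged over the recalls of a login is at most $S(1+p(5g+28))$.
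\end{claim}

\subsection{Security Analysis}
We compare the real user with an \emph{ideal} user, who starts each login in an independent random mode. The polynomial $p+(1-p)\theta^{B+1}-\theta$ is positive at $\theta=p$ and negative at $\theta=2p$. Let $\theta\in(p,2p)$ be a root, and let $\Pi$ be the following distribution on modes. The stack has height $q$ with probability $\pi(q)=(1-\theta)\theta^q$, and its entries are uniform. Independently, $e$ is uniform on $\Gamma^B$ with probability $(1-p)\theta^B$ and is $0$ otherwise. The ideal user starts from $\Pi$.

A block with uniform values $y_b$ uses up one sample of noise and produces a fresh one.

\begin{claim}\label{clm:stationary}
Suppose that the stack is distributed as in $\Pi$, and that $y\in\Gamma^B$ is uniform and independent of it. Then the next mode has distribution $\Pi$ and is independent of $y_{g+2},\dots,y_B$.
\end{claim}

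We can therefore apply the hardness assumption to one block after another, which shows that the ideal passwords are pseudorandom. On the other hand, the ideal user soon forgets her initial randomness, and from then on she agrees with the real user.

\begin{claim}\label{clm:couple}
Draw uniform tables and $m$ independent initial modes from $\Pi$. Let $\mathbf{Good}$ be the event that, in every login, the real and ideal users both reset in some common warm-up block, and the real stack never exceeds height $H=\lceil\log_2(4mR)\rceil$. Then $\Pr[\mathbf{Good}]\ge1/2$.
\end{claim}

The setup procedure repeats this experiment until $\mathbf{Good}$ holds. It keeps the tables and discards the modes. Given the list, this takes expected polynomial time. Appendix~\ref{app:scheme} proves the three claims and Theorem~\ref{thm:scheme}.

\section{Eavesdropping Adversaries and Lower Bounds}\label{sec:lower}

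\subsection{Local Emulators}
We first let the impostor consult $\sigma$, but we make it forgetful.

\begin{definition}
An \emph{$r$-local emulator} is a randomized procedure that takes the user's place in a login and has oracle access to $\sigma$. It divides the login into at most $K$ consecutive segments, at points determined by the transcript so far. It makes at most $r$ queries in each segment, and it retains nothing but the transcript from one segment to the next.
\end{definition}

The emulators below run the user's rules on her state space. Their behavior on a segment, for any given sequence of queries and answers, can thus be computed by dynamic programming. By polynomial time we mean polynomial in $m$, $|\W|$, the transcript length and the time needed to tabulate the rules.

Fix $\sigma$ and the transcript of the earlier logins. For a login transcript $h$, let $U(h)$ be the probability that the user types the keystrokes of $h$ when she is shown the screens of $h$. Let $F(h)$ be the same probability for the emulator. If $h_1,\dots,h_m$ are the honest logins, the \emph{deficit} of the emulator is
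\[ \mathcal D=\frac1m\sum_{t=1}^m\E\,\log_d\frac{U(h_t)}{F(h_t)} . \]
The next lemma says that eavesdropping can replace the oracle.

\begin{lemma}\label{lem:emulate}
There is an absolute constant $C_0$ such that the following holds for all $r\ge2$ and $m\ge3$. If such an $r$-local emulator has deficit $\mathcal D$ and $m/\ln m\ge C_0(nd^7)^{r/2}K^6$, then a polynomial time adversary without access to $\sigma$ is accepted with probability at least $d^{-(\mathcal D+2)/c}$.
\end{lemma}

The proof is in Appendix~\ref{app:lower}. The adversary answers the emulator's queries from a \emph{local distribution}, which specifies consistent joint distributions for all sets of at most $r$ secret digits. Since the emulator forgets, the probability of a login is a product of linear functions of this local distribution. Its logarithm is concave, even though the user's own state is hidden and persistent. We can therefore optimize it by online learning (Appendix~\ref{app:learning}). The learning guarantee holds for adaptively chosen sequences, so we need no assumption about the challenges.

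\subsection{Load Lower Bounds}
\begin{theorem}\label{thm:attack}
Consider any protocol with visible timing, completeness $c$, load $M$ and at most $T$ recalls per login. Let $r\ge2$ and $m\ge3$ satisfy $m/\ln m\ge C_0(nd^7)^{r/2}(T+1)^6$. Then a polynomial time adversary that watches fewer than $m$ logins is accepted with probability at least
\[ d^{-\frac1c\left(\frac{M}{r+1}+2\right)} . \]
\end{theorem}

The emulator in the proof skips every $(r+1)$st recall and draws the resulting state from $\omega$. Each guess adds at most the size of the true state to the deficit. Averaging over the position of the first guess gives $M/(r+1)$.

To deduce Theorem~\ref{thm:main}(a), take $r=\lceil2s\rceil-1\ge2$ and $m=\lfloor n^s\rfloor$. Since $r/2<s$ and $T=n^{o(1)}$, the condition on $m$ holds for large $n$. Hence $M\ge\lceil2s\rceil(c\kappa-2)$.

\subsection{Hidden Timing}\label{sec:hidden}
Suppose now that recalls leave no trace in the transcript. After each screen the user makes as many recalls as her rules dictate and then types a digit. Here we charge only for the memory that she carries from one keystroke to the next.

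\begin{theorem}\label{thm:hidden}
Suppose that a protocol with hidden timing has completeness $c$, and at most $T$ recalls and $L$ keystrokes per login. Suppose that $w_0$ and all states after keystrokes lie in a fixed set of size $d^S$. Let $r\ge2$ and $m\ge3$ satisfy $m/\ln m\ge C_0(nd^7)^{r/2}L^6$. Then for every integer $b\ge1$, a polynomial time adversary that watches fewer than $m$ logins is accepted with probability at least
\[ d^{-\frac1c\left(\lceil L/b\rceil(S+1)+\frac{bT}{r+1}+2\right)} . \]
\end{theorem}

Suppose that such a protocol has $\kappa\ge4(S+3)$ digits of security, with $c\ge3/4$ and $L\le\alpha\kappa$ for a constant $\alpha$. Taking $b=\lceil4\alpha(S+1)\rceil$ gives $T\ge(r+1)\kappa/(4b)$. Thus $T(S+1)=\Omega(r\kappa)$.

\section{Related Work}

Hopper and Blum \cite{HB01} based human identification on noisy parity, with noise supplied by the user. Blocki et al.\ \cite{BBDV} introduced the streaming model of the user that we generalize. They give tight statistical query bounds for their own family of functions. Blum and Vempala \cite{BV17} and Rosenfeld et al.\ \cite{RVB19} study concrete cost models for mental computation. Coskun and Herley \cite{CH08} and Yan et al.\ \cite{YHLD12} use generic brute-force and statistical attacks to argue that security and usability conflict. Asghar et al.\ \cite{ASL14} break particular protocols by linearization. We know of no earlier lower bound on effort per digit of security that covers general interactive protocols.

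Naor and Rothblum \cite{NR06} show that an eavesdropper can learn to impersonate after a number of observations linear in the length of the secret. They also show that in general this cannot be done efficiently if one-way functions exist. Our attack is efficient because the user's load is small. Cutting a computation into segments and guessing the memory at the cuts is the method of Borodin and Cook \cite{BC82}. Load is a form of cumulative memory \cite{AS15}, to which Beame and Kornerup \cite{BK23} extended that method. In our setting the segments must also be imitated, in polynomial time, by someone who does not know the input.

The learning lemma that we use as a tool is assembled from known techniques. Hazan et al.\ \cite{HKS12} and Christiano \cite{Chr14} treat online prediction of pairs of labels, which gives the exponent $\lceil r/2\rceil$. For odd $r$ we use the Cauchy--Schwarz pairing and the split into heavy and light tuples from semirandom refutation \cite{AGK21}. The second-order multiplicative update follows Steinhardt and Liang \cite{SL14}, and the projection step is due to Cutkosky and Orabona \cite{CO18}. Local distributions are those of Sherali and Adams \cite{SA90}.

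Applebaum et al.\ \cite{AIK08} built deterministic local generators with linear stretch from sparse LPN. The work closest to our construction is that of Ding, Jain and Komargodski \cite{DJK25}. Following an idea of Kim \cite{Kim20} for LWE, they generate LPN errors deterministically by recursion and obtain low-depth pseudorandom functions. We also derive the noise of each instance from earlier instances. The stack lets us do so in one pass, at a constant noise rate, with overhead $1+\epsilon$. Replacing a stationary start by a fixed one through coalescence is the idea behind coupling from the past \cite{PW96}.

\section{Discussion}

\subsection{Trading Memory for Recalls}
The lower bound leaves room for a user with $S$ digits of memory to make $S$ times fewer recalls. This is achievable up to a constant factor under a less studied assumption than Conjecture~\ref{conj:lpn}.

\begin{remark}
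Let $k$ be the least integer above $8\max\{s,S\ln d\}$, and let $A\in\Z_d^{S\times k}$ be uniform. For each nonzero $v\in\Z_d^S$, the coordinates of $v^\top A$ are independent and nonzero with probability at least $1/2$. By Hoeffding's inequality and a union bound, with probability at least $1-d^Se^{-k/8}>0$ every such $v^\top A$ has weight above $k/4>2s$. Such an $A$ is surjective. If it is $s'$-hard for some $s'>s$, as the statistical query thresholds of \cite{FPV15,BBDV} suggest, then Theorem~\ref{thm:scheme} gives $T=O(s\kappa/S)$ for $S\le s$, with average memory $O(S)$.
\end{remark}

\subsection{Open Questions}
\paragraph{Hidden Timing.} Can a user who hides the timing of her recalls beat the constant $\lceil2s\rceil$? Theorem~\ref{thm:hidden} loses a constant factor and needs short responses.

\paragraph{Small Parameters.} Our scheme has a long warm-up and a very small noise rate, and its stack occasionally holds logarithmically many digits. Is there a provably secure deterministic scheme with optimal load that never holds more than one digit? Neither of our bounds determines what is possible when $n=100$.

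\begin{thebibliography}{YHLD12}\small
\bibitem[AGK21]{AGK21} J. Abascal, V. Guruswami, P. Kothari. Strongly refuting all semi-random Boolean CSPs. SODA 2021.
\bibitem[AIK08]{AIK08} B. Applebaum, Y. Ishai, E. Kushilevitz. On pseudorandom generators with linear stretch in NC$^0$. Computational Complexity, 2008.
\bibitem[Ale03]{Ale03} M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
\bibitem[AOW15]{AOW15} S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. FOCS 2015.
\bibitem[AS15]{AS15} J. Alwen, V. Serbinenko. High parallel complexity graphs and memory-hard functions. STOC 2015.
\bibitem[ASL+14]{ASL14} H. Asghar, R. Steinfeld, S. Li, M. Kaafar, J. Pieprzyk. Algebraic attacks on human identification protocols. IACR ePrint 2014/767.
\bibitem[BBDV14]{BBDV} J. Blocki, M. Blum, A. Datta, S. Vempala. Towards human computable passwords. arXiv:1404.0024; ITCS 2017.
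\bibitem[BC82]{BC82} A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Computing, 1982.
\bibitem[BK23]{BK23} P. Beame, N. Kornerup. Cumulative memory lower bounds for randomized and quantum computation. ICALP 2023.
\bibitem[BV17]{BV17} M. Blum, S. Vempala. The complexity of human computation: a concrete model with an application to passwords. arXiv:1707.01204.
\bibitem[CH08]{CH08} B. Coskun, C. Herley. Can ``something you know'' be saved? ISC 2008.
\bibitem[Chr14]{Chr14} P. Christiano. Online local learning via semidefinite programming. STOC 2014.
\bibitem[CO18]{CO18} A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.
\bibitem[DJK25]{DJK25} Y. Ding, A. Jain, I. Komargodski. A new approach for LPN-based pseudorandom functions: low-depth and key-homomorphic. STOC 2025; IACR ePrint 2025/898.
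\bibitem[FPV15]{FPV15} V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC 2015.
\bibitem[HB01]{HB01} N. Hopper, M. Blum. Secure human identification protocols. ASIACRYPT 2001.
\bibitem[HKS12]{HKS12} E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.
\bibitem[HS26]{HS26} I. Hair, A. Sahai. Expanding codes with polynomial stretch. arXiv:2604.10479.
\bibitem[Kim20]{Kim20} S. Kim. Key-homomorphic pseudorandom functions from LWE with small modulus. EUROCRYPT 2020.
\bibitem[KMOW17]{KMOW17} P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
\bibitem[MST03]{MST03} E. Mossel, A. Shpilka, L. Trevisan. On $\epsilon$-biased generators in NC$^0$. FOCS 2003.
\bibitem[NR06]{NR06} M. Naor, G. Rothblum. Learning to impersonate. ICML 2006.
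\bibitem[PW96]{PW96} J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures and Algorithms, 1996.
\bibitem[RVB19]{RVB19} E. Rosenfeld, S. Vempala, M. Blum. Human-usable password schemas: beyond information-theoretic security. arXiv:1906.00029.
\bibitem[SA90]{SA90} H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Mathematics, 1990.
\bibitem[SL14]{SL14} J. Steinhardt, P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML 2014.
\bibitem[YHLD12]{YHLD12} Q. Yan, J. Han, Y. Li, R. Deng. On limitations of designing leakage-resilient password systems: attacks, principles and usability. NDSS 2012.
\end{thebibliography}

\appendix

\section{Learning Local Distributions}\label{app:learning}

We proceed from matrices to tensors to local distributions. In each lemma the sum being bounded is called the \emph{regret}.

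\begin{lemma}\label{lem:matrix}
In round $t$ a learner announces an $N\times N$ matrix $P_t$ and then sees a matrix $G_t$ of operator norm at most $\rho$. Let $\Lambda=2N\ln(2N+1)$. Given $\rho,V>0$, the learner can ensure
\[ \sum_t\big(u^\top G_tv-\ip{P_t}{G_t}\big)\le\sqrt{V\Lambda}+\rho\Lambda \]
simultaneously for all $u,v\in[0,1]^N$ with $\sum_t(\|G_tv\|_2^2+\|G_t^\top u\|_2^2)\le V$.
\end{lemma}

\begin{proof}
Let $\hat G_t$ be $\left(\begin{smallmatrix}0&G_t\\G_t^\top&0\end{smallmatrix}\right)$ with a zero row and column appended. Put $\gamma=\min\{\sqrt{\Lambda/V},1/(2\rho)\}$ and
\[ Y_t=\exp\Big(\sum_{t'<t}(\gamma\hat G_{t'}-\gamma^2\hat G_{t'}^2)\Big). \]
Let $P_t$ be the block of $2N\,Y_t/\tr Y_t$ in the position of $G_t$. The Golden--Thompson inequality states that $\tr e^{Y+Z}\le\tr(e^Ye^Z)$ for symmetric $Y,Z$. Together with $e^{x-x^2}\le1+x$ for $|x|\le1/2$, it gives
\[ \tr Y_{t+1}\le\tr\big(Y_t(I+\gamma\hat G_t)\big)=(\tr Y_t)\big(1+\gamma\ip{P_t}{G_t}/N\big). \]
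The final matrix $Y$ therefore satisfies $\ln\tr Y\le\ln(2N+1)+\frac\gamma N\sum_t\ip{P_t}{G_t}$.

Extend $(u,v)$ by one coordinate to a vector $z$ with $\|z\|_2^2=2N$. Then
\[ \ln\tr Y\ge\frac{z^\top(\ln Y)z}{2N}\ge\frac{2\gamma\sum_tu^\top G_tv-\gamma^2V}{2N}. \]
So the regret is at most $(\gamma V+\Lambda/\gamma)/2\le\sqrt{V\Lambda}+\rho\Lambda$.
\end{proof}

For $z\in\{0,1\}^\nu$ and a tuple $\tau$ of indices, let $z^\tau$ be the product of the corresponding coordinates.

\begin{lemma}\label{lem:tensor}
Let $r\ge2$, $m\ge3$, $0<\epsilon\le1$ and $m/\ln m\ge\nu^{r/2}/\epsilon^3$. In each of $m$ rounds a learner announces $p_t:[\nu]^r\to\mathbb Q$ and then sees $\tau_t\in[\nu]^r$ and $x_t\in\{-1,0,1\}$. A learner running in time polynomial in $m$ can ensure
\[ \sum_tx_t\big(z^{\tau_t}-p_t(\tau_t)\big)\le O(\epsilon m)\qquad\text{for all }z\in\{0,1\}^\nu, \]
where the implied constant is absolute.
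\end{lemma}

\begin{proof}
We describe real-valued predictions. Computing them to within $\epsilon$ adds at most $\epsilon m$ to the regret. We use the following special case of Lemma~\ref{lem:matrix}, with $\rho=1$ and $V=2m$.
\begin{quote}
$(*)$ If each $G_t$ is $x_t$ times a matrix unit and $N=O(\epsilon^2m/\ln m)$, then the regret is $O(\epsilon m)$.
\end{quote}
For even $r$, index rows and columns by the two halves of the tuple and apply $(*)$.

Now let $r=2a+1$, and write $\tau=(i,\alpha,\beta)$ with $\alpha,\beta\in[\nu]^a$. Let $\Delta=\lceil\epsilon^{-2}\ln m\rceil$. A round is \emph{light} if its pair $(i,\alpha)$ and its pair $(i,\beta)$ have each occurred, in those positions, in fewer than $\Delta$ earlier light rounds. The type that a tuple would have is determined by the past. So we may run separate learners for the different types.

\emph{Rounds that are not light.} At most $m/\Delta$ pairs $(i,\alpha)$ ever reach $\Delta$ light occurrences. Give each one a new matrix row when it does, and index columns by $\beta$. Apply $(*)$ with $u_{(i,\alpha)}=z_iz^\alpha$ and $v_\beta=z^\beta$. The later rounds containing these pairs then have regret $O(\epsilon m)$. Treat the remaining rounds that are not light in the same way, using the pairs $(i,\beta)$.

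\emph{Light rounds.} For each $i$, group the light rounds with first index $i$ into consecutive buckets of capacity $b=\lceil m/\nu\rceil$. There are at most $2\nu$ buckets. Put $\xi_t=x_tz^{\alpha_t}z^{\beta_t}$. Within one bucket,
\[ z_i\sum_t\xi_t\le\frac{\epsilon b}2+\frac{(\sum_t\xi_t)^2}{2\epsilon b}
=\frac{\epsilon b}2+\frac{\sum_t\xi_t^2}{2\epsilon b}+\frac1{\epsilon b}\sum_{t'<t}\xi_t\xi_{t'} . \]
Summed over all buckets, the first two terms are at most $\epsilon\nu b+\nu/(2\epsilon)=O(\epsilon m)$.

For the last term, index rows and columns by $[\nu]^a\times[\nu]^a$, so that $N=\nu^{r-1}$. For a tuple $\tau=(i,\alpha,\beta)$ that would be light in round $t$, define
\[ G_t(\tau)=\frac1{\epsilon b}\sum_{t'}x_{t'}\,E_{(\alpha,\alpha_{t'}),(\beta,\beta_{t'})} . \]
Here $E$ denotes a matrix unit, and $t'$ ranges over the earlier rounds in the bucket that $\tau$ would join. Predict $p_t(\tau)=\ip{P_t}{G_t(\tau)}$, and give $G_t=x_tG_t(\tau_t)$ to the learner of Lemma~\ref{lem:matrix}. Take $u_{(\alpha,\alpha')}=z^\alpha z^{\alpha'}$ and $v_{(\beta,\beta')}=z^\beta z^{\beta'}$. Then $\sum_tu^\top G_tv$ is exactly the sum of the last terms over all buckets, and $\ip{P_t}{G_t}=x_tp_t(\tau_t)$.

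The sum defining $G_t$ has fewer than $b$ terms. By lightness, at most $\Delta$ of them lie in any one row or column. Hence the operator norm of $G_t$ is at most $\rho=\Delta/(\epsilon b)$. Also $\|G_tv\|_2^2$ and $\|G_t^\top u\|_2^2$ are each at most $\Delta b/(\epsilon b)^2$, so we may take $V=2\nu\Delta/\epsilon^2$. We have $\Lambda=O(\nu^{r-1}\ln m)$ and $\nu^r\ln^2m\le\epsilon^6m^2$. Therefore
\[ V\Lambda=O\Big(\frac{\nu^r\ln^2m}{\epsilon^4}\Big)=O(\epsilon^2m^2),\qquad
\rho\Lambda=O\Big(\frac{\nu^r\ln^2m}{\epsilon^3m}\Big)=O(\epsilon m). \]
The light rounds thus have regret $O(\epsilon m)$ as well.
\end{proof}

A \emph{local distribution} $\mu$ assigns a distribution on $\Z_d^I$ to every $I\subseteq[n]$ with $|I|\le r$, consistently under taking marginals. We view $\mu$ as a vector indexed by tuples $\tau=((i_1,v_1),\dots,(i_r,v_r))\in([n]\times\Z_d)^r$. The entry $\mu(\tau)$ is the probability that digit $i_j$ equals $v_j$ for all $j$. These vectors form a polytope $\mathcal L$, described by a linear program of size $(nd)^{O(r)}$. A secret $\sigma$ is itself a point of $\mathcal L$. It satisfies $\sigma(\tau)=z^\tau$, where $z_{(i,v)}$ is the indicator of $\sigma(i)=v$.

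\begin{lemma}\label{lem:local}
Assume the conditions of Lemma~\ref{lem:tensor} with $\nu=nd$, and fix $\sigma$. In each round a randomized learner announces $\mu_t\in\mathcal L$. It then sees a rational vector $\mathbf g_t$ with $\|\mathbf g_t\|_1\le1$, which may depend on $\sigma$, $\mu_t$ and the past. A polynomial time learner can ensure $\E\sum_t\ip{\mathbf g_t}{\sigma-\mu_t}\le C_1\epsilon m$, for an absolute constant $C_1\ge1$.
\end{lemma}

\begin{proof}
Given $p_t$ from Lemma~\ref{lem:tensor}, let $\mu_t\in\mathcal L$ minimize $\|\mu_t-p_t\|_\infty$. By linear programming duality we can also compute $\mathbf y_t$ with $\|\mathbf y_t\|_1\le1$ and $\ip{\mathbf y_t}{\mu-p_t}\ge\|\mu_t-p_t\|_\infty$ for all $\mu\in\mathcal L$. Then
\[ \ip{\mathbf g_t}{\sigma-\mu_t}\le\ip{\mathbf g_t}{\sigma-p_t}+\|p_t-\mu_t\|_\infty\le\ip{\mathbf g_t+\mathbf y_t}{\sigma-p_t}. \]
Choose $\tau_t=\tau$ with probability $|(\mathbf g_t+\mathbf y_t)(\tau)|/2$, and let $x_t$ be the sign of that entry. With the remaining probability let $x_t=0$. The conditional expectation of $2x_t(z^{\tau_t}-p_t(\tau_t))$ is the right-hand side above. Give $(\tau_t,x_t)$ to the learner of Lemma~\ref{lem:tensor} and sum over $t$.
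\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:emulate}]
We may assume that $\mathcal D$ is finite. By adding dummy queries at the ends of segments, we may also assume that each segment has exactly $r$ queries.

Fix a login $h$ and a segment $j$. Let $\tau=((i_1,v_1),\dots,(i_r,v_r))$, and suppose that the emulator is shown the segment's screens and given the answers $v_1,\dots,v_r$. Let $f_j(\tau)$ be the probability that it asks $i_1,\dots,i_r$ and types the segment's keystrokes. Set $f_j(\tau)=0$ if $\tau$ assigns two values to one index. The vectors $f_j\ge0$ can be computed from the transcript, and $F(h)=\prod_j\ip{f_j}{\sigma}$.

Any $\mu\in\mathcal L$ can stand in for the oracle. We answer each query by sampling from $\mu$ conditioned on the earlier answers \emph{in the same segment}. By the chain rule, the keystrokes of $h$ then have probability $F_\mu(h)=\prod_j\ip{f_j}{\mu}$.

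Let $\delta=1/(8K)$, and let $\mu_{\rm u}$ be the uniform local distribution. Write $\tilde\mu=(1-\delta)\mu+\delta\mu_{\rm u}$. Then $\ip{f_j}{\tilde\mu}\ge\delta d^{-r}\|f_j\|_1$. The adversary runs the learner of Lemma~\ref{lem:local} with $\epsilon=\delta^2d^{-r}/C_1$, which our condition on $m$ permits when $C_0$ is large. After watching login $t$, it gives the learner
\[ \mathbf g_t=\frac{\delta d^{-r}}K\sum_j\frac{f_j}{\ip{f_j}{\tilde\mu_t}} , \]
which has $\ell_1$ norm at most $1$. It picks $t^*\in[m]$ uniformly in advance, and in login $t^*$ it runs the emulator with answers from $\tilde\mu_{t^*}$.

Using $\ip{f_j}{\tilde\sigma}\ge(1-\delta)\ip{f_j}{\sigma}$ and $\ln x\le x-1$, we get
\[ \ln\frac{\ip{f_j}{\sigma}}{\ip{f_j}{\tilde\mu_t}}\le2\delta+(1-\delta)\frac{\ip{f_j}{\sigma-\mu_t}}{\ip{f_j}{\tilde\mu_t}} . \]
Imagine running the learner on all $m$ honest logins. Summing over $j$ and $t$ and applying Lemma~\ref{lem:local} gives
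\begin{equation}\label{eq:regret}
\frac1m\sum_t\E\ln\frac{F(h_t)}{F_{\tilde\mu_t}(h_t)}\le2\delta K+\frac{Kd^r}{\delta}\,C_1\epsilon=\frac38 .
\end{equation}

Let $P$ be the joint law of $t^*$, everything that precedes login $t^*$, and the transcript $h$ of that login, when the user performs it. Let $Q$ be the same law when the adversary performs it. The environment reacts only to the transcript and to its own data and coins. So it contributes the same factor to both laws, and their ratio is $U(h)/F_{\tilde\mu_{t^*}}(h)$. By \eqref{eq:regret}, the Kullback--Leibler divergence satisfies $\mathrm{KL}(P\|Q)\le\mathcal D\ln d+3/8$.

The login is accepted with probability at least $c$ under $P$. Applying the data processing inequality to the verdict gives $\mathrm{KL}(P\|Q)\ge c\ln(1/Q[\text{accept}])-\ln2$. Since $3/8+\ln2\le2\ln d$, the lemma follows.
\end{proof}

In the next two proofs we bound the deficit by revealing a hidden variable $\mathbf a$ of the honest login. Let $U(h,\mathbf a)$ be the joint probability of the keystrokes and of $\mathbf a$, given the screens. Conditioned on $\sigma$ and the transcript, $\mathbf a$ has law $U(h,\cdot)/U(h)$. If nonnegative numbers $F(h,\mathbf a)$ satisfy $\sum_{\mathbf a}F(h,\mathbf a)\le F(h)$, then Jensen's inequality gives
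\begin{equation}\label{eq:logsum}
\E\log_d\frac{U(h)}{F(h)}\le\E\log_d\frac{U(h,\mathbf a)}{F(h,\mathbf a)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Fix an offset $o\in[r+1]$. Call the recalls numbered $o,\,o+(r+1),\,o+2(r+1),\dots$ \emph{cuts}. The emulator starts in $w_0$ and follows the user's rules, except at cuts. At a cut it makes no query, discards its state, and begins a new segment in a state drawn from $\omega$. It is $r$-local and has at most $T+1$ segments.

Let $\mathbf a=(w_1,w_2,\dots)$ list the user's states immediately after the cuts. Number the segments from $0$. Let $\phi_j(w)$ be the probability that the user, starting segment $j$ in state $w$, types that segment's keystrokes. Given $w_j$, what she does in segment $j$ does not depend on her earlier states. Requiring in addition that she reach $w_{j+1}$ can only lower the probability. Hence
\[ U(h,\mathbf a)\le\prod_{j\ge0}\phi_j(w_j). \]
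The corresponding probability for the emulator is
\[ F(h,\mathbf a)=\prod_{j\ge0}\phi_j(w_j)\prod_{j\ge1}\omega(w_j). \]
By \eqref{eq:logsum}, the deficit $\mathcal D_o$ is at most the expected total size of the states after the cuts, averaged over the logins. Every recall is a cut for exactly one offset, so $\sum_o\mathcal D_o\le M$.

The adversary chooses $o$ uniformly and applies Lemma~\ref{lem:emulate}. By convexity it is accepted with probability at least $\E_o\,d^{-(\mathcal D_o+2)/c}\ge d^{-(M/(r+1)+2)/c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
The segments are now consecutive groups of $b$ keystrokes. In each segment, with probability $1/2$ the emulator types uniform digits. Otherwise it draws one of the $d^S$ states uniformly and follows the user's rules. If they call for an $(r+1)$st recall, it types zeros for the rest of the segment.

Let $a_j$ be the user's state at the start of segment $j$ if she makes at most $r$ recalls in it. Otherwise let $a_j=\star$. Let $\phi_j(w)$ be the probability that, starting from $w$, she types the segment's keystrokes using at most $r$ recalls. Then $U(h,\mathbf a)\le\prod_{a_j\ne\star}\phi_j(a_j)$, and we may take
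\[ F(h,\mathbf a)=\prod_{a_j\ne\star}\tfrac12d^{-S}\phi_j(a_j)\prod_{a_j=\star}\tfrac12d^{-b}. \]
At most $T/(r+1)$ segments have $a_j=\star$. By \eqref{eq:logsum}, $\mathcal D\le\lceil L/b\rceil(S+1)+bT/(r+1)$. Now apply Lemma~\ref{lem:emulate} with $K=L$.
\end{proof}

\section{Security Proofs}\label{app:scheme}

Throughout this appendix $p\le1/4$, $B\ge8$ and $\theta<2p\le1/2$.

\begin{proof}[Proof of Claim~\ref{clm:stationary}]
The move and the new height depend only on the old height and on $y_1,\dots,y_g$. For $q\ge1$, the new height is $q$ with probability
\[ p\,\pi(q-1)+(1-p)\,\pi(q+B)=\pi(q)\,\frac{p+(1-p)\theta^{B+1}}{\theta}=\pi(q). \]
The same then holds for $q=0$, because probabilities sum to one. For every $q\ge0$, the probability of a pop that leaves height $q$ is $(1-p)\pi(q+B)=(1-p)\theta^B\pi(q)$. So a pop has probability $(1-p)\theta^B$ and is independent of the new height. Given the move and the two heights, the entries of the new stack, any popped entries, and $y_{g+2},\dots,y_B$ are independent and uniform.
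\end{proof}

For the next two proofs, fix a login and let the tables be uniform. Each row has its own table and $A$ is surjective. So for either user, the vector $y$ of a block is uniform given her earlier blocks. Her pushes therefore occur independently with probability $p$. The height moves from $q$ to $q+1$ or to $\max\{q-B,0\}$, and both maps are monotone. The real height starts at $0$ and $\pi$ is stationary. Thus between any two blocks
\begin{equation}\label{eq:tail}
\Pr[\text{real height}\ge q]\le\theta^q .
\end{equation}

\begin{proof}[Proof of Claim~\ref{clm:couple}]
By Hoeffding's inequality, each user makes at least $J/3$ pushes during the warm-up with probability at most $e^{-J/72}$. The ideal initial height exceeds $J/3$ with probability at most $2^{-J/3}\le e^{-J/72}$. Suppose that none of these three events occurs. Then each user makes at most $(2J/3)/B\le J/12$ pops, so each resets in more than half of the warm-up blocks. They therefore reset in a common block.

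By \eqref{eq:tail}, the real stack exceeds height $H$ at some point of the login with probability at most $R2^{-H}$. A union bound over the logins gives $\Pr[\neg\mathbf{Good}]\le3me^{-J/72}+mR2^{-H}\le1/2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:load}]
The position within the login is public. The user's state is a running sum in $\Gamma$ together with $\xi=(\text{stack},e,\text{flag})$. The flag is on if those of $y_1,\dots,y_g$ computed so far in the block are all zero. She pushes $y_{g+1}$, if required, on leaving its row. Updates between rows are made as part of the next step.

Call $\xi$ \emph{idle} if the stack is empty, $e=0$ and the flag is off. Give the idle value weight $1-p$. Give any other value with stack height $q$ the weight
\[ p\,2^{-(q+3)}\,D^{-q-B\cdot\mathbf 1[e\ne0]} . \]
These weights sum to at most $1$, and normalizing them can only decrease sizes. Let $\omega$ be the product of the resulting distribution with the uniform distribution on running sums. Every state then has size at least $S$. Its size is at most $S(1+2p)$ if $\xi$ is idle, and at most $S(1+(g+3)+2q+B\cdot\mathbf 1[e\ne0])$ otherwise.

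The first $g$ rows make up a fraction $p$ of each block. In any other row the flag is on with probability $p$. By \eqref{eq:tail}, the block began with a nonempty stack with probability at most $2p$, and $e\neq0$ with probability at most $\theta^B\le p/B$. So the average probability that $\xi$ is not idle is at most $5p$. Also $\E q\le\theta/(1-\theta)+p\le5p$. The average expected size is therefore at most
\[ S\big(1+2p+5p(g+3)+10p+p\big)=S\big(1+p(5g+28)\big). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
\emph{The noise rate.} Under $\Pi$ the law of $e$ has full support on $\Gamma^B$. Convolution with $N_\eta^{\otimes B}$ is a linear map that preserves total mass and tends to the identity as $\eta\to0$. So for a small constant $\eta>0$, the preimage of this law is a probability distribution. We can therefore sample $e$ as $e'+e''$, where $e''\sim N_\eta^{\otimes B}$ and $e'$ is independent of $e''$.

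Take a hard list for this $\eta$ and for secrets of length $n_0$. For large $n$ it has at least $m$ tuples, and we use the first $m$. For each fixed $j$, the best advantage of circuits of size $n^j$ is negligible. By diagonalization, one negligible function $\delta(n)$ eventually bounds all of these advantages. Choose $J'=\omega(\log n)$ growing slowly enough that $J'=O(\log^2n)$ and $R\delta\le d^{-\lambda}$. For large $n$ we have $Rn_0\le n$, so the tables fit into the secret.

\emph{The ideal passwords are pseudorandom.} Let the tables be uniform. For $0\le j\le J+J'$ define hybrid $j$ as follows. In each of the $m$ logins, any digits typed in the first $j$ blocks are independent and uniform. The remaining blocks are run by the rules, starting from a fresh mode drawn from $\Pi$. Hybrid $0$ produces the ideal passwords, and the last hybrid produces uniform ones.

In hybrid $j$, consider one row $\rho$ of block $j+1$. Its values across the logins are $e'_t+(A\sigma_\rho(C_t)+e''_t)$ for $t\le m$, with independent $e''_t\sim N_\eta$. The rest of the experiment uses $\sigma_\rho$ and these $e''_t$ only through these values. So replacing the values by uniform ones changes the acceptance probability of a polynomial time test by at most $\delta$. The reduction is a polynomial size circuit, since we can fix its other random choices and only the top $R$ entries of any stack matter.

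After $B$ such replacements, the vectors $y$ of block $j+1$ are uniform and independent of the stacks. By Claim~\ref{clm:stationary}, the experiment is then hybrid $j+1$. In total, the ideal passwords can be distinguished from uniform ones with advantage at most $R\delta$.

\emph{The real passwords are unforgeable.} An adversary forges an unseen uniform password with probability $d^{-\lambda}$. It therefore forges an ideal password with probability at most $d^{-\lambda}+R\delta\le2d^{-\lambda}$. After a common reset the two users are in the same mode, so on $\mathbf{Good}$ all their passwords agree. The setup conditions on $\mathbf{Good}$, which by Claim~\ref{clm:couple} at most doubles any probability. The real forging probability is thus at most $4d^{-\lambda}$, and we may take $\kappa=\lambda-2=\omega(\log n)$.

\emph{The cost.} We have $T=kB(J+J')$, $J=o(J')$ and $(g+1)/B\le2p$. Hence
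\[ T\le\frac{1+o(1)}{1-2p}\cdot\frac{k\kappa}S . \]
Conditioning on $\mathbf{Good}$ at most doubles the expected excess of a state's size over $S$. By Claim~\ref{clm:load}, $M\le ST(1+2p(5g+28))$. Since $p=D^{-g}$, both bounds of the theorem hold when $g$ is large enough.

Finally, the stack never exceeds height $H=O(\log n)$, so we may restrict $\W$ to polynomially many states. As $T=O(\log^2n)$, the family is admissible.
\end{proof}

\end{document}
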